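\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\begin{center}
{\Large\bf An Elementary Proof of Convergence for\\[2pt]
Skew-Reflected Non-Reversible Langevin Dynamics}

\bigskip
Claude. Autonomous unpublished manuscript
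\end{center}

\begin{abstract}
Du, Feng, Tu, Wang and Zhu showed that skew-reflected non-reversible Langevin dynamics on a convex body converges exponentially to its Gibbs distribution, in total variation and $1$-Wasserstein distance, and at least as fast as the reversible dynamics. We give a proof that involves no boundary value problem and no parabolic regularity theory. The boundary is replaced by a steep smooth potential, one integration by parts on $\R^d$ removes the anti-symmetric matrix, and Nash's differential inequality gives a bound that survives the limit. The argument also shows that the spectral gap assumption is automatic and that, at the reversible rate, the prefactor does not depend on the anti-symmetric matrix.
\end{abstract}

\section{Introduction}

Constrained sampling asks for a draw from a distribution
\begin{equation}
\pi(dx)\propto e^{-f(x)}\mathbf 1_{\cC}(x)\,dx,
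\end{equation}
where $\cC\subset\R^d$ is a convex body and $f$ need not be convex. One approach discretizes the Langevin diffusion with normal reflection at $\partial\cC$; see \cite{BEL18} for convex $f$ and \cite{Lam21} for non-convex $f$. Another replaces the constraint by a penalty \cite{GHZ24}.

Without a constraint, Hwang, Hwang-Ma and Sheu \cite{HHS05} proved that adding a $\pi$-preserving drift to the reversible diffusion cannot lower its rate of convergence. Du, Feng, Tu, Wang and Zhu \cite{DFT25} carried this over to $\cC$ with the \emph{skew-reflected non-reversible Langevin dynamics} (SRNLD)
\begin{equation}\label{eq:SRNLD}
dX_t=-(I+J(X_t))\nabla f(X_t)\,dt+\sqrt2\,dW_t+\nu^J(X_t)\,L(dt),
\qquad \nu^J=\frac{(I+J)\nu}{|(I+J)\nu|}.
\end{equation}
Here $J(x)$ is anti-symmetric, $\nu$ is the inner unit normal, and $L$ grows only while $X_t\in\partial\cC$. Their main convergence theorem \cite[Theorem~2.11]{DFT25} bounds the distance from $\Law(X_t)$ to $\pi$ by $\cK e^{-\rho_Jt}$, uniformly in the starting point, with $\rho_J\ge\rho_0>0$. It is the source of the acceleration in their guarantee for the discretized algorithm, whose separate discretization estimates are not treated here. Later work includes large deviations when $J\nu=0$ \cite{WTWZ25} and a comparison theorem for anchored dynamics \cite{AWWZ26}. In both, the reflection is normal.

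The proof in \cite{DFT25} works at the boundary. It quotes existence theory for the Skorokhod problem, identifies the generator with its oblique boundary condition, and derives invariance of $\pi$ and the Dirichlet form. To pass from $L^2(\pi)$ to total variation it uses the adjoint reflected process and Lieberman's regularity estimates for oblique parabolic problems.

We avoid these steps by treating the reflection as a drift. If a steep wall along $\partial\cC$ is added to $f$, then the drift $-(I+J)\nabla f$ acquires a large component in the direction $\nu^J$. All estimates can therefore be made for a smooth diffusion on $\R^d$. The contributions are the following.
\begin{itemize}
\item We prove the convergence theorem (Theorem~\ref{thm:main}) for a $C^1$ boundary, non-convex $f$ and state-dependent Lipschitz $J$. The analytic input is the backward Kolmogorov equation for a smooth bounded drift on $\R^d$.
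\item One estimate (Proposition~\ref{prop:key}) supplies a solution of \eqref{eq:SRNLD}, the invariance of $\pi$, the smoothing of a point mass and the exponential decay.
\item We obtain slightly more than \cite{DFT25}. No spectral gap is assumed, $\rho_J$ equals the $L^2$ exponent for every $J$, and at the rate $\rho_0$ the prefactor is explicit and independent of $J$.
\end{itemize}

The ingredients are classical. The cancellation of the anti-symmetric part, and the use of log-convexity to identify the reversible rate, appear in \cite{HHS05,DFT25}. The smoothing argument is Nash's \cite{Nas58}; see \cite{CFIN23} for its use with non-reversible Langevin dynamics on a torus. We prove Nash's inequality by the usual averaging method \cite{SC02}. Penalty approximations of oblique reflection are studied in \cite{Sar15}, and compactness for the oblique Skorokhod problem in \cite{Cos92}. The closest construction is that of Ali, Dong and Wang \cite{ADW26}, who apply $I+J$ to a penalized gradient and analyze the resulting sampler at a finite penalty.

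Section~\ref{sec:Skorokhod} obtains SRNLD as a limit of smooth diffusions. Section~\ref{sec:continuous} states and proves the convergence theorem.

\section{Main Results}

The standing hypotheses are as follows.

\begin{assumption}[Domain]\label{as:domain}
The set $\cC$ is compact and convex with $C^1$ boundary, and $B(0,r)\subset\cC\subset B(0,R)$ for some $r,R>0$.
\end{assumption}

\begin{assumption}[Coefficients]\label{as:coef}
On $\cC$, the maps $\nabla f$ and $J$ are Lipschitz, $J^\top=-J$, and $\nabla\cdot J=0$ almost everywhere, where $(\nabla\cdot J)_i=\sum_j\partial_jJ_{ij}$.
\end{assumption}

The condition $\nabla\cdot J=0$ is used in \cite[Remarks~2.8 and~2.9]{DFT25} without being listed, and is recorded as part of the model in \cite{WTWZ25}. The theorem is false without it (Remark~\ref{rem:div}).

A \emph{solution} of \eqref{eq:SRNLD} means a weak solution with $X$ continuous and $\cC$-valued, and with $L$ continuous, nondecreasing and increasing only when $X\in\partial\cC$. The theorem concerns \emph{the} law of $X_t$ and its semigroup $P_t$. Its statement thus presupposes that \eqref{eq:SRNLD} determines a Markov process uniquely in law. We keep this convention of \cite{DFT25} and do not reprove uniqueness, which is classical for $J=0$ \cite{Tan79} and for smooth data \cite{DI93}. It serves only to identify that process with the solution constructed in Proposition~\ref{prop:key}, whose proof does not use it.

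We write $C_b^2$ for the $C^2$ functions on $\R^d$ that are bounded together with their first two derivatives. Apart from standard facts on weak convergence \cite{Bil99}, we use the backward Kolmogorov equation in the following form \cite[Chapter~5]{Fri75}. Let $b$ be smooth and bounded with bounded derivatives, let $dY_t=b(Y_t)dt+\sqrt2\,dW_t$, and let $g\in C_b^2$. Then $u(t,x)=\E^xg(Y_t)$ solves $\partial_tu=\Delta u+\langle b,\nabla u\rangle$, and $u,\nabla u,\nabla^2u$ are continuous and bounded on each $[0,T]\times\R^d$.

\subsection{Skorokhod Problem}\label{sec:Skorokhod}

Extend $f$ and $J$ from $\cC$ to bounded Lipschitz maps on $\R^d$ by composing with the projection onto $\cC$. Let
\[
\phi(x)=\inf\{t>0:x\in t\cC\}-1,\qquad\text{so that}\quad\cC=\{\phi\le0\}.
\]
By Assumption~\ref{as:domain}, $\phi$ is $(1/r)$-Lipschitz and is $C^1$ off the origin, with $|\nabla\phi|\ge1/R$. Its gradient is constant along rays, hence uniformly continuous outside any ball around $0$. Let $\gamma$ be a continuous vector field equal to $-(I+J)\nabla\phi$ on $\{|x|\ge r/2\}$. Then $\gamma=|\gamma|\nu^J$ on $\partial\cC$.

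For $n\ge2$, take a smooth probability density $\zeta_n$ supported in $B(0,r/n^2)$ and put
\[
V_n=(f+n\phi^+)*\zeta_n,\qquad J_n=J*\zeta_n,\qquad \pi_n(dx)\propto e^{-V_n(x)}dx .
\]
We have $V_n-f-n\phi^+\to0$ uniformly and $\int e^{-f-n\phi^+}\to\int_\cC e^{-f}$. Hence the probability measures $\pi_n$ satisfy
\begin{equation}\label{eq:minor}
\pi_n\ge(1-\varepsilon_n)\pi\qquad\text{for some }\varepsilon_n\to0.
\end{equation}
The approximating diffusion, with the usual divergence correction \cite{MCF15}, is
\begin{equation}\label{eq:pen}
dX^n_t=b_n(X^n_t)\,dt+\sqrt2\,dW_t,\qquad b_n=-(I+J_n)\nabla V_n+\nabla\cdot J_n .
\end{equation}
Each $b_n$ is smooth and bounded with bounded derivatives. To isolate the wall, write $b_n=k_n\gamma+\beta_n$, where $k_n=n\mathbf 1_{\cC^c}*\zeta_n$ and
\[
\beta_n(x)=\big[\nabla\cdot J_n-(I+J_n)\nabla(f*\zeta_n)\big](x)
-n\int_{\cC^c}\big\{(I+J_n(x))\nabla\phi(y)+\gamma(x)\big\}\zeta_n(x-y)\,dy .
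\]
By uniform continuity we may choose the support of $\zeta_n$ so small that the term in braces has norm at most $1/n$ wherever $\zeta_n(x-y)>0$. Then the $\beta_n$ are uniformly bounded, and $\beta_n\to-(I+J)\nabla f$ locally uniformly in the interior of $\cC$, because $\nabla\cdot J=0$ there. Also $k_n=0$ on $\{\phi\le-1/n\}$ and $k_n=n$ on $\{\phi\ge1/n\}$.

\begin{lemma}\label{lem:limit}
Suppose $X_0^n$ converges in law to a $\cC$-valued random variable. Then a subsequence of $X^n$ converges in law to a continuous $\cC$-valued process $X$. If $\mathbb P(X_t\in\partial\cC)=0$ for all $t>0$, then $X$ solves \eqref{eq:SRNLD}.
\end{lemma}

\begin{proof}
Put $\ell^n_t=\int_0^tk_n(X^n_s)ds$ and $Z^n_t=\int_0^t\beta_n(X^n_s)ds+\sqrt2\,W_t$, so that
\begin{equation}\label{eq:split}
X^n_t=X^n_0+Z^n_t+\int_0^t\gamma(X^n_s)\,d\ell^n_s .
\end{equation}
By anti-symmetry, $\langle\nabla\phi,\gamma\rangle=-|\nabla\phi|^2\le-R^{-2}$ on $\{|x|\ge r/2\}$, a set which contains the support of $k_n$. So there are $\alpha,\delta>0$ such that $\langle\nabla\phi(y),\gamma(x)\rangle\le-\alpha$ whenever $|x|\ge r/2$ and $|y-x|\le\delta$.

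Fix $T,\tau>0$ and consider times in $[0,T]$. Let
\[
w=\max_{|t-s|\le\tau}|Z^n_t-Z^n_s|,\qquad e_n=\max\{1/n,\phi(X^n_0)\}.
\]
In probability, $e_n\to0$ as $n\to\infty$, and $w\to0$ as $\tau\to0$ uniformly in $n$. Work on the event $\{w\le\delta\}$, with $n>\delta/(r\alpha\tau)$. Differentiating $u\mapsto\phi(X^n_u-Z^n_u+Z^n_s)$ gives
\begin{equation}\label{eq:push}
\phi(X^n_t)+\alpha(\ell^n_t-\ell^n_s)\le\phi(X^n_s)+w/r,\qquad 0\le t-s\le\tau .
\end{equation}
During an excursion of $\phi(X^n)$ above $e_n$, the function $\ell^n$ grows at speed $n$. Apply \eqref{eq:push} with $s$ the start of the excursion. Since $\alpha n\tau>w/r$, the excursion lasts less than $\tau$, and the first bound below follows:
\[
\max_{t\le T}\phi(X^n_t)\le e_n+w/r,\qquad
\alpha\max_{|t-s|\le\tau}|\ell^n_t-\ell^n_s|\le2e_n+2w/r .
\]
For the second, use \eqref{eq:push} up to the last time in $[s,t]$ at which $\phi(X^n)\ge-1/n$. After that time $\ell^n$ is constant, and if there is no such time it is constant on $[s,t]$.

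These bounds and \eqref{eq:split} show that $(X^n,\ell^n,W)$ is tight and that limits of $X^n$ stay in $\cC$. By Skorokhod's representation we may assume that a subsequence converges almost surely, locally uniformly, to $(X,\ell,W)$. Independence of the future increments of $W$ from the past of the triple persists in the limit. Since $k_n=0$ on $\{\phi\le-1/n\}$, the limit $\ell$ increases only when $X\in\partial\cC$. The integral in \eqref{eq:split} tends to $\int_0^t\gamma(X)d\ell=\int_0^t\nu^J(X)dL$, where $dL=|\gamma(X)|d\ell$. Under the last hypothesis, $X_s$ is interior for almost every $s$, so $\int_0^t\beta_n(X^n)ds\to-\int_0^t(I+J(X))\nabla f(X)ds$ by bounded convergence.
\end{proof}

\subsection{Continuous-time analysis}\label{sec:continuous}

Write $\|\cdot\|$ for the norm of $L^2(\pi)$ and $\TV(\mu,\pi)=\sup_{|g|\le1}|\mu(g)-\pi(g)|$. Define
\[
\cE(g)=\int_\cC|\nabla g|^2d\pi,\qquad
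\lambda=\inf\{\cE(g):g\in C_b^2,\ \Var_\pi(g)=1\}.
\]
Let $D_t(x)=\TV(P_t(x,\cdot),\pi)$. Convergence at a rate $\rho>0$ can mean any of the following, each required for all $t\ge0$:
\begin{itemize}
\item[(a)] $D_t(x)\le G(x)e^{-\rho t}$ on $\cC$, for some finite function $G$;
\item[(b)] $D_t(x)\le\cK e^{-\rho t}$ on $\cC$, for some constant $\cK$;
\item[(c)] $\|P_tg-\pi(g)\|\le Ce^{-\rho t}\|g-\pi(g)\|$ for all bounded Borel $g$, for some constant $C$.
\end{itemize}
As in \cite{DFT25}, $\rho_J$ is the supremum of the rates in (a). The spectral gap $\lambda_J$ is the best rate in (c), and its definition there includes that (c) holds at $\rho=\lambda_J$. Remark~\ref{rem:sup} covers the reading in which $\lambda_J$ is only a supremum.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:domain} and~\ref{as:coef}, $\pi$ is invariant for \eqref{eq:SRNLD} and
\[
\rho_J=\lambda_J\ \ge\ \rho_0=\lambda_0=\lambda>0 .
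\]
There is a constant $\cK$ such that, for all $X_0=x\in\cC$ and $t\ge0$,
\begin{equation}\label{eq:main}
\TV(\Law(X_t),\pi)\le\cK e^{-\rho_Jt},\qquad
\mathcal W_1(\Law(X_t),\pi)\le2R\,\cK e^{-\rho_Jt}.
\end{equation}
With $\rho_0$ in place of $\rho_J$, these bounds hold with a constant $\cK$ that does not depend on $J$.
\end{theorem}

We begin with the Poincar\'e and Nash inequalities, which come from the same averaging. Set
\[
\kappa=\exp\Big(\max_\cC f-\min_\cC f\Big),\qquad a=2^{d+2}R^2\kappa^2,\qquad c=\frac1{4a(4\kappa)^{2/d}} .
\]

\begin{lemma}\label{lem:nash}
We have $\lambda\ge1/a$. If $h\in C_b^2$ and $\pi(|h|)\le2$, then $\cE(h)\ge c\,\Var_\pi(h)^{1+1/d}$.
\end{lemma}

\begin{proof}
Let $m$ be the uniform distribution on $\cC$, so that $m/\kappa\le\pi\le\kappa m$. For $0<\theta\le1$ put $h_\theta(x)=\int h((1-\theta)x+\theta y)\,m(dy)$. If $x,y$ are independent with law $m$ and $0\le s\le1$, then $(1-s)x+sy$ has law at most $2^dm$: condition on the variable with the smaller weight. Integrating $\nabla h$ along this segment over $0\le s\le\theta$ and using Cauchy--Schwarz gives the first bound below, and a change of variables gives the second:
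\[
\|h-h_\theta\|^2\le a\theta^2\cE(h),\qquad |h_\theta|\le\kappa\theta^{-d}\pi(|h|)\quad\text{on }\cC.
\]
Let $\sigma=\Var_\pi(h)^{1/2}$. For $\theta=1$ the function $h_\theta$ is constant, so $\sigma^2\le a\cE(h)$. This proves the first claim, and the second when $\sigma\le4\kappa$. Otherwise take $\theta^d=4\kappa/\sigma$ and rearrange $\sigma\le\|h\|\le\theta\sqrt{a\cE(h)}+\sigma/2$.
\end{proof}

The next estimate is the core of the proof. Its right-hand side involves neither $x$ nor $J$.

\begin{proposition}\label{prop:key}
For every $x\in\cC$, equation \eqref{eq:SRNLD} has a solution with $X_0=x$ such that, for all bounded Borel $g$ and $0<s\le t$,
\begin{equation}\label{eq:key}
|\E g(X_t)-\pi(g)|\le\Big(\frac d{cs}\Big)^{d/2}e^{-\lambda(t-s)}\|g\| .
\end{equation}
\end{proposition}

\begin{proof}
Take $n$ so large that $\varepsilon_n\le1/2$. Let $r_n\to0$ so slowly that $\varepsilon_n/\pi(B(x,r_n))^2\to0$. Choose a smooth function between $\mathbf 1_{B(x,r_n)}$ and $\mathbf 1_{B(x,2r_n)}$, and divide it by its $\pi_n$-mean to get $h_0$. Start \eqref{eq:pen} from the law $h_0\pi_n$. Then $X_0^n\to x$, and $\eta_n:=\varepsilon_n(\sup h_0)^2\to0$ by \eqref{eq:minor}.

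Let $P^n_t$ be the semigroup of \eqref{eq:pen}. Its generator is $\cL_ng=e^{V_n}\nabla\cdot(e^{-V_n}(I-J_n)\nabla g)$. Let $\widehat P^n_t$ and $\widehat\cL_n$ be the same objects with $-J_n$ in place of $J_n$. Since $e^{-V_n}$ decays exponentially, integration by parts on $\R^d$ gives
\begin{equation}\label{eq:ibp}
\pi_n(h\,\cL_ng)=-\pi_n\big(\langle\nabla h,(I-J_n)\nabla g\rangle\big)=\pi_n(g\,\widehat\cL_nh),\qquad g,h\in C_b^2 .
\end{equation}
Put $h_t=\widehat P^n_th_0$, so that $0\le h_t\le\sup h_0$. By \eqref{eq:ibp} and the Kolmogorov equation, $\pi_n(h_sP^n_{t-s}g)$ is constant in $s$. Hence $\Law(X^n_t)=h_t\pi_n$, and $\pi(h_t)\le2$ by \eqref{eq:minor}.

Let $y(t)=\Var_{\pi_n}(h_t)-\eta_n$. Integrating $(h_t-\pi(h_t))^2$ against $\pi_n$ and using \eqref{eq:minor} shows that $y(t)\le\Var_\pi(h_t)$. When $g=h=h_t$, the matrix $J_n$ drops out of \eqref{eq:ibp}. So, by Lemma~\ref{lem:nash}, as long as $y>0$,
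\[
y'=-2\pi_n(|\nabla h_t|^2)\le-2(1-\varepsilon_n)\cE(h_t)
\le-\max\big\{c\,y^{1+1/d},\ 2(1-\varepsilon_n)\lambda y\big\}.
\]
Use the first term on $[0,s]$, where it says $(y^{-1/d})'\ge c/d$, and the second on $[s,t]$. As $y$ is nonincreasing, we obtain in all cases
\[
\Var_{\pi_n}(h_t)\le\eta_n+\Big(\frac d{cs}\Big)^de^{-2(1-\varepsilon_n)\lambda(t-s)} .
\]
By Cauchy--Schwarz, $|\E g(X^n_t)-\pi_n(g)|^2\le\Var_{\pi_n}(h_t)\,\pi_n(g^2)$. The limit $X$ given by Lemma~\ref{lem:limit} therefore satisfies \eqref{eq:key} for bounded continuous $g$. By density in $L^2(\pi+\Law(X_t))$, it does so for bounded Borel $g$. The choice $g=\mathbf 1_{\partial\cC}$ gives $\mathbb P(X_t\in\partial\cC)=0$, so $X$ solves \eqref{eq:SRNLD}.
\end{proof}

Letting $t\to\infty$ in $P_t(P_sg)=P_{t+s}g$ now gives $\pi(P_sg)=\pi(g)$, so $\pi$ is invariant. With $M=(d/c)^{d/2}$, the case $s=t=1$ of \eqref{eq:key}, applied to $g-\pi(g)$, reads
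\begin{equation}\label{eq:smooth}
\sup_\cC|P_1g-\pi(g)|\le M\|g-\pi(g)\| .
\end{equation}
This is enough to compare the three notions of rate.

\begin{lemma}\label{lem:rates}
For every $\rho>0$, conditions \textup{(a)}, \textup{(b)} and \textup{(c)} are equivalent.
\end{lemma}

\begin{proof}
Let $\bar D_t=\sup_\cC D_t\le2$. By invariance, $\bar D_t$ is nonincreasing and $P_t$ contracts $L^2(\pi)$, so only integer times $t\ge1$ matter. Using \eqref{eq:smooth} in $P_{t+1}=P_1P_t$ and in $P_{t+1}=P_tP_1$ gives
\begin{equation}\label{eq:two}
\bar D_{t+1}\le M\sup_{|g|\le1}\|P_tg-\pi(g)\|\le M\|D_t\|,\qquad
\|P_{t+1}g-\pi(g)\|\le M\bar D_t\|g-\pi(g)\| .
\end{equation}
Thus (b) and (c) are equivalent, and (b) clearly implies (a). Assume (a), and take $G=\sup_{j\in\mathbb N}e^{\rho j}D_j$, which is finite and measurable. Choose $N$ with $Me^\rho\pi(G>N)^{1/2}\le1/2$. Since $\|D_j\|\le Ne^{-\rho j}+\pi(G>N)^{1/2}\bar D_j$, the first part of \eqref{eq:two} yields
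\[
e^{\rho(j+1)}\bar D_{j+1}\le MNe^\rho+\tfrac12e^{\rho j}\bar D_j .
\]
So $e^{\rho j}\bar D_j$ is bounded, which is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:rates}, $\rho_J=\lambda_J$ and (b) holds at this rate. This is the first bound in \eqref{eq:main}. The second follows because a $1$-Lipschitz function vanishing at $0$ is bounded by $R$ on $\cC$. By \eqref{eq:key} with $s=1$, condition (b) also holds for every $J$ with
\[
\rho=\lambda,\qquad\cK=e^\lambda\max\{2,M\}.
\]
Hence $\rho_J\ge\lambda\ge1/a>0$, and it remains to show that $\lambda_0\le\lambda$.

Let $J=0$ and take $g\in C_b^2$ with $\pi(g)=0$ and $\|g\|=1$. By \eqref{eq:ibp}, $P^n_t$ is symmetric in $L^2(\pi_n)$. Start $X^n$ from its stationary law $\pi_n$ and put $F_n(t)=\E[g(X^n_0)g(X^n_t)]/\pi_n(g^2)$. Symmetry and Cauchy--Schwarz give $F_n(2t)\ge F_n(t)^2$, whence
\[
F_n(t)\ge\lim_{j\to\infty}F_n(2^{-j}t)^{2^j}=e^{tF_n'(0)}
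=\exp\Big(-t\,\frac{\pi_n(|\nabla g|^2)}{\pi_n(g^2)}\Big).
\]
The limit in Lemma~\ref{lem:limit} has law $\pi$ at every time, so it solves \eqref{eq:SRNLD}. Therefore $\|P_tg\|\ge\pi(gP_tg)\ge e^{-t\cE(g)}$. No rate in (c) can exceed $\cE(g)$, and the infimum over $g$ gives $\lambda_0\le\lambda$.
\end{proof}

\begin{remark}\label{rem:sup}
That (c) holds at $\lambda_J$ was used only to put the endpoint $\rho_J$ in \eqref{eq:main}. If $\lambda_J$ is defined merely as a supremum, Lemma~\ref{lem:rates} shows that \eqref{eq:main} is true exactly when the supremum is attained. The bounds at every $\rho<\rho_J$, and all the other assertions of the theorem, hold in either case.
\end{remark}

\begin{remark}\label{rem:div}
The condition $\nabla\cdot J=0$ cannot be omitted. Take $d=2$, $f(x)=x_1$ and $J_{12}(x)=-J_{21}(x)=x_2$. For a smooth bump function $g\ge0$ supported in the interior of $\cC$, It\^o's formula gives $\E g(X_t)=g(x)+\int_0^t\E\,\cL g(X_s)\,ds$, where $\cL g=\Delta g-\partial_1g+x_2\partial_2g$. Since $\pi(\cL g)=-\pi(g)<0$, convergence of $\Law(X_t)$ to $\pi$ would force $\E g(X_t)\to-\infty$.
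\end{remark}

\section{Conclusion}

Skew reflection is what the drift $-(I+J)\nabla f$ produces when the potential contains a wall. Seen this way, the convergence theorem of \cite{DFT25} follows from an integration by parts on $\R^d$ and a scalar differential inequality, with no regularity theory at the boundary. Because $J$ is absent from that inequality, the bound at the reversible rate holds uniformly over all admissible anti-symmetric perturbations.

\begin{thebibliography}{WTWZ25}\small

\bibitem[ADW26]{ADW26} P.~Ali, W.~Dong, and X.~Wang. Penalized nonreversible Langevin for constrained sampling. arXiv:2609.25381, 2026.

\bibitem[AWWZ26]{AWWZ26} P.~Ali, X.~Wang, Y.~Wang, and L.~Zhu. Accelerating non-smooth and heavy-tailed sampling. arXiv:2610.11139, 2026.

\bibitem[BEL18]{BEL18} S.~Bubeck, R.~Eldan, and J.~Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. \emph{Discrete Comput. Geom.}, 59:757--783, 2018.

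\bibitem[Bil99]{Bil99} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem[CFIN23]{CFIN23} A.~Christie, Y.~Feng, G.~Iyer, and A.~Novikov. Speeding up Langevin dynamics by mixing. arXiv:2303.18168, 2023.

\bibitem[Cos92]{Cos92} C.~Costantini. The Skorohod oblique reflection problem in domains with corners and application to stochastic differential equations. \emph{Probab. Theory Related Fields}, 91:43--70, 1992.

\bibitem[DFT$^+$25]{DFT25} H.~Du, Q.~Feng, C.~Tu, X.~Wang, and L.~Zhu. Non-reversible Langevin algorithms for constrained sampling. arXiv:2501.11743, 2025.

\bibitem[DI93]{DI93} P.~Dupuis and H.~Ishii. SDEs with oblique reflection on nonsmooth domains. \emph{Ann. Probab.}, 21:554--580, 1993.

\bibitem[Fri75]{Fri75} A.~Friedman. \emph{Stochastic Differential Equations and Applications}, volume~1. Academic Press, 1975.

\bibitem[GHZ24]{GHZ24} M.~G\"urb\"uzbalaban, Y.~Hu, and L.~Zhu. Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling. \emph{J. Mach. Learn. Res.}, 25, 2024.

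\bibitem[HHS05]{HHS05} C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating diffusions. \emph{Ann. Appl. Probab.}, 15:1433--1444, 2005.

\bibitem[Lam21]{Lam21} A.~Lamperski. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. In \emph{Conference on Learning Theory}, 2021.

\bibitem[MCF15]{MCF15} Y.-A. Ma, T.~Chen, and E.~B. Fox. A complete recipe for stochastic gradient MCMC. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Nas58]{Nas58} J.~Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, 80:931--954, 1958.

\bibitem[Sar15]{Sar15} A.~Sarantsev. Penalty method for obliquely reflected diffusions. arXiv:1509.01777, 2015.

\bibitem[SC02]{SC02} L.~Saloff-Coste. \emph{Aspects of Sobolev-Type Inequalities}. Cambridge University Press, 2002.

\bibitem[Tan79]{Tan79} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.}, 9:163--177, 1979.

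\bibitem[WTWZ25]{WTWZ25} Y.~Wang, C.~Tu, X.~Wang, and L.~Zhu. Accelerating constrained sampling: a large deviations approach. arXiv:2506.07816, 2025.

\end{thebibliography}

\end{document}
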